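# Neuron Splitting in Shallow ReLU Networks: Finite Samples, Saddle Escape, and the Minimal Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the initialization of a one-hidden-layer ReLU network can be before gradient flow loses the ability to split aligned neurons. A stationary group of aligned neurons can be a strict saddle of the population loss, although its empirical counterparts are local minima. For correlated inputs and positive labels, in any fixed dimension and at any fixed width, we show under a nondegeneracy condition that each description governs training on one side of a sharp threshold. With $n$ samples, the critical initialization scale is $n^{-(1+\lambda_u/\lambda_s)}$, where $\lambda_s$ and $\lambda_u$ are the rates at which the population flow approaches and leaves the saddle. Below this scale, with high probability, every solution converges to a spurious local minimum with the test loss of a single neuron. Above it, every solution escapes. The limits of vanishing initialization and infinite data therefore do not commute. For a family of realizable two-neuron problems, the threshold separates vanishing loss from loss bounded away from zero.

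## 1 Introduction

When a shallow ReLU network is trained from small weights, its neurons first align, and it then behaves like a narrower network. Once the narrower network stops improving, further progress requires either the growth of a neuron that is still small or the splitting of an aligned group.

The literature gives two accounts of splitting. For the population loss, duplicating a neuron often creates a strict saddle, and gradient flow leaves it by separating the copies. For the empirical loss, Wu, Şimşek and Ged (2025) proved that a stationary point of a scalar-output network is a local minimum unless it contains an *escape neuron*, whose output weight must be zero. Splitting is then not a way out. This holds for every sample size $n$, however close the two losses are. The same authors ask for the smallest initialization scale from which training reaches a global minimum.

We study the regime between these accounts, where $n$ is large and the initialization scale $\sigma$ is small. The transition occurs at
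$$\sigma=n^{-\alpha_*},\qquad \alpha_*=1+\frac{\lambda_u}{\lambda_s}.$$
The exponent has a simple interpretation. Alignment leaves a group of angular width of order $\sigma$. The hyperplanes orthogonal to the training inputs cut weight space into cells of size about $1/n$. The group approaches the saddle at rate $\lambda_s$, so it keeps crossing hyperplanes for a time $(\log n)/\lambda_s$. Each crossing stretches it slightly, and these stretches add up to the population splitting rate $\lambda_u$, even when the group is far smaller than a cell. When the crossings stop, its width is $\sigma n^{\lambda_u/\lambda_s}$. It is trapped if this is less than one cell.

### 1.1 Related Work

**Network Embedding.** The effect of duplicating a neuron was studied by Fukumizu and Amari (2000), Fukumizu et al. (2019) and Şimşek et al. (2021). Up to sign and scale, our matrix $H$ is the splitting matrix of this literature (see also Wu, Wang and Liu, 2019). Safran et al. (2021) showed that splitting turns spurious population minima of ReLU teacher–student problems into saddles. The preprint arXiv:2612.36301 also observes that the empirical loss can be flat along relative motions in which the population loss is curved.

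**Training Dynamics.** Early alignment was described by Maennel et al. (2018). Complete trajectories are known for orthogonal data (Boursier et al., 2022; Town et al., 2026) and for several models of correlated data (Chistikov et al., 2023; Min et al., 2024). Our treatment of the initial phase follows these works. Li et al. (2026) prove alignment followed by splitting for the population flow of two neurons with Gaussian inputs. Boursier and Flammarion (2025a) give three-point datasets on which small initialization leads to a spurious stationary point, and raise the question of how the alignment threshold depends on $n$. Their later analysis of a linear model (2025b) assumes a data-free margin around the kink, so aligned neurons stay in one cell. In our problem they cross of order $n$ hyperplanes.

**Empirical and Population Landscapes.** For smooth losses, nondegenerate critical points keep their index under sampling (Mei et al., 2018). Non-smooth losses can acquire shallow local minima, which Jin et al. (2018) avoid by smoothing. We determine when unmodified gradient flow is caught in them. Holzmüller and Steinwart (2022) proved inconsistency of gradient descent by another mechanism, in which kinks initialized at the origin fail to reach the data.

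### 1.2 Main Contribution

- We prove matching trapping and escape statements with the exponent $\alpha_*$, for every solution of the non-smooth flow (Theorem 4.1).
- We deduce that vanishing initialization is statistically inconsistent in this setting. In a realizable family, we identify the exponent of the minimal scale that leads to vanishing loss (Corollary 4.2).
- We show that the linearized population flow governs the empirical flow at scales far below $1/n$, where uniform convergence gives no information (Appendix C).

## 2 Setup

**Data.** Fix $d\ge2$. Inputs are $x=(z,1)\in\mathbb R^d$, where $z$ has a compactly supported Lipschitz density $p$ on $\mathbb R^{d-1}$. Labels are $y=f(z)+\xi$, where $f$ is Lipschitz and $\xi$ is bounded, centered, independent noise, possibly zero. Let $\mathcal X$ be the support of $x$. We assume that, for some $c_0>0$,
$$y\ge c_0,\qquad x\cdot x'\ge c_0\quad\text{for all }x,x'\in\mathcal X .$$
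The second condition holds if the features are nonnegative, or if their support lies in the open unit ball. We write $P$ for expectation and $P_n$ for the average over $n$ independent samples $(x_k,y_k)$.

**Network and Loss.** With $\rho(t)=\max(t,0)$, let
$$N(x)=\sum_{i=1}^m h_i\rho(w_i\cdot x),\qquad \mathcal L_n=\tfrac12P_n(y-N)^2,\qquad \mathcal L=\tfrac12P(y-N)^2 .$$

**Training.** A *gate* $\chi_w(x)$ equals $1$ if $w\cdot x>0$, equals $0$ if $w\cdot x<0$, and is any number in $[0,1]$ otherwise. A *solution* is an absolutely continuous curve such that, at almost every time and for some gates,
$$\dot w_i=h_iP_n[(y-N)\chi_{w_i}x],\qquad \dot h_i=P_n[(y-N)\rho(w_i\cdot x)].$$
This includes all Clarke gradient flows. Along a solution, $\mathcal L_n$ is nonincreasing and $|w_i|^2-h_i^2$ is constant. We initialize with
$$w_i(0)=\sigma w_i^\circ,\qquad h_i(0)=\sigma|w_i^\circ| .$$
Negative output weights are treated in Proposition 4.3.

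A vector $w$ is *living* if $w\cdot x>0$ somewhere on $\mathcal X$, and *dead* if $w\cdot x<0$ everywhere on $\mathcal X$. Almost every vector is one or the other, and dead neurons never move. The *kink* of $w$ is the hyperplane $\{x:w\cdot x=0\}$.

## 3 Aligned Neurons

### 3.1 Deriving the Equations

Put $\beta_i=h_iw_i$ and $M(b)=|b|I+bb^\top/|b|$. Choose any weights $\pi_i>0$ with sum one, and set $b_i=\beta_i/\pi_i$. Since $h_i=|w_i|>0$ at all times, homogeneity gives
$$\dot b_i=M(b_i)\,P_n\Big[\Big(y-\sum_j\pi_j\rho(b_j\cdot x)\Big)\chi_{b_i}x\Big].\tag{1}$$
A bar denotes the $\pi$-weighted mean. Define
$$g(b)=P[y\chi_bx],\quad q(b)=P[\rho(b\cdot x)x],\quad F=g-q,\quad \Sigma(b)=P[\chi_bxx^\top],$$
with empirical versions $g_n,q_n,F_n,\Sigma_n$. Writing $b_z$ for the first $d-1$ coordinates of $b$, let
$$H(b)=\frac1{|b_z|}\int_{b\cdot x=0}f(z)\,xx^\top p(z)\,d\mathcal H^{d-2}(z),$$
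with $H(b)=0$ when the kink misses $\mathcal X$. This matrix is positive semidefinite, and $H(b)b=0$.

**Lemma 3.1.**

1. *On $\mathbb R^d\setminus\{0\}$, $Dg=H$ and $Dq=\Sigma$, and both are locally Lipschitz.*
2. *If $b$ is living, then $x\cdot\Sigma(b)b>0$ for all $x\in\mathcal X$.*
3. *If $F(b)=0$, $b\neq0$, and $b_i=b+e_i$ with $|e_i|\le\delta$, then the population loss exceeds that of the single neuron $b$ by*
$$\tfrac12\,\bar e\cdot(\Sigma-H)(b)\,\bar e-\tfrac12\sum_i\pi_i(e_i-\bar e)\cdot H(b)(e_i-\bar e)+O(\delta^3).\tag{2}$$

The proof is in Appendix A. The negative term in (2) is the gain from splitting. It has no empirical counterpart inside a cell, because there the predictions depend only on $\bar b$.

### 3.2 Identifying the Saddle

Let $\mu=P[yx]$ and $\Sigma_0=P[xx^\top]$. The direction $\hat\mu=\mu/|\mu|$ is active on all of $\mathcal X$. Near this direction, the one-neuron population flow $\dot\beta=M(\beta)F(\beta)$ reads, with $\beta=ru$ and $|u|=1$,
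$$\dot r=2r\,u\cdot(\mu-r\Sigma_0u),\qquad \dot u=(I-uu^\top)(\mu-r\Sigma_0u).\tag{3}$$
The equilibrium $(0,\hat\mu)$ is hyperbolic, and its unstable manifold is a graph $u=\Gamma(r)$. Let $\beta(t)$ be the one-neuron trajectory that leaves the origin along this graph. It is unique up to a time shift.

**Assumption 3.2.** The trajectory $\beta(t)$ converges to a point $\beta_*$ whose kink meets $\{p>0\}$. The matrix $A=M_*(\Sigma_*-H_*)$ has positive eigenvalues, where stars denote evaluation at $\beta_*$. If $\lambda_s$ is the smallest eigenvalue, then
$$v=\lim_{t\to\infty}e^{\lambda_st}(\beta(t)-\beta_*)\ne0 .$$

Thus one neuron converges to a nondegenerate local minimum with its kink inside the data, and does not approach it along the fast stable manifold. Let $\mathcal L_*$ be the population loss of $\beta_*$, and set
$$\lambda_u=|\beta_*|\,\lambda_{\max}(H_*)>0,\qquad \alpha_*=1+\lambda_u/\lambda_s .$$

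**Proposition 3.3.** *Let $d=2$. Suppose that $z$ is centered, that $\{p>0\}$ is an interval $(z_-,z_+)$ with closure in $(-1,1)$, and that the least-squares affine fit of $f$ is negative somewhere on this interval. Then Assumption 3.2 holds whenever $\Sigma-H$ is invertible at every zero of $F$ with kink in $(z_-,z_+)$. This last condition holds for almost every constant shift of $f$. Moreover, distributions satisfying Assumption 3.2 exist for every $d\ge2$.*

## 4 Main Results

### 4.1 The Threshold for Saddle Escape

**Theorem 4.1.** *Let Assumption 3.2 hold and fix $m$. For almost every $(w_1^\circ,\dots,w_m^\circ)$ with at least two living neurons, and every $\varepsilon>0$, there are $\sigma_0,c>0$ with the following property. With probability tending to one as $n\to\infty$, simultaneously for all $\sigma$ and all solutions:*

**(a) Trapping.** *If $0<\sigma\le n^{-\alpha_*-\varepsilon}$, the parameters converge to a local minimum of $\mathcal L_n$. At this minimum all living neurons have the same activation pattern, and their directions differ by $o(1/n)$. Moreover,*
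$$\lim_{t\to\infty}\mathcal L_n=\mathcal L_*+o(1),\qquad \inf_{t\ge0}\mathcal L=\mathcal L_*+o(1).$$

**(b) Escape.** *If $n^{-\alpha_*+\varepsilon}\le\sigma\le\sigma_0$, there is a time at which $\mathcal L\le\mathcal L_*-c$, and $\mathcal L_n\le\mathcal L_*-c$ from that time on.*

Letting $\sigma\to0$ before $n\to\infty$ gives loss $\mathcal L_*$, while the opposite order gives a strictly smaller loss. No fixed amount of extra width, and no choice of stopping time, repairs the first order of limits. Read in the other direction, the theorem says that splitting from scale $\sigma$ requires $\sigma^{-1/\alpha_*+o(1)}$ samples.

**Remark.** The proof occupies Appendices A–E and has two main difficulties. First, the empirical vector field is discontinuous, and we must linearize it at scales where the group usually meets no hyperplane. We do this by comparing the time spent near the hyperplanes at different scales. Second, the speed of the group eventually falls to order $1/n$, the size of a single jump of the field. A nearly tangential crossing could then tear it apart. We show that few entry points into this final region lead to such a crossing, and that $d$ samples crossed earlier randomize the entry point enough to avoid them.

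### 4.2 The Minimal Scale in a Realizable Problem

**Corollary 4.2.** *Let $p$ be as in Proposition 3.3, and let $y=y_0+\rho(z-z_0)$, with $z_0<z_+$ sufficiently close to $z_+$ and then $y_0>0$ sufficiently small. Then Assumption 3.2 holds. Take $m=2$, almost any living $w_1^\circ,w_2^\circ$, and $\sigma=n^{-\alpha}$. Both $\lim_t\mathcal L_n$ and $\inf_t\mathcal L$ converge in probability to*
$$0\quad\text{if }0<\alpha<\alpha_*,\qquad\qquad \mathcal L_*>0\quad\text{if }\alpha>\alpha_* .$$

The labels here are noiseless and the student has exactly the teacher's architecture. Proposition 3.3 and Corollary 4.2 are proved in Appendix G.

### 4.3 Output Weights of Both Signs

Neurons with negative output weight stay small during alignment. They could later provide another escape route, which the following condition excludes.

**Proposition 4.3.** *Suppose that $f(z)+\operatorname{ess\,inf}\xi>\rho(\beta_*\cdot x)$ at every $z\in\operatorname{supp}p$ on the boundary of the convex hull of $\operatorname{supp}p$. Then Theorem 4.1 remains true after adding any fixed number of neurons with $h_i(0)=-\sigma|w_i^\circ|$. In the setting of Proposition 3.3, the condition holds whenever $f$ is convex and $\xi=0$.*

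The proof is in Appendix F.

## 5 Summary and Discussion

The local minima identified by the escape-neuron criterion become arbitrarily shallow as $n$ grows, yet they capture gradient flow below the scale $n^{-\alpha_*}$. Above that scale, the population saddle determines the outcome. The exponent depends on the approach to the saddle as well as on the spacing of the data.

Our results concern the first splitting event, under gradient flow with balanced initialization and with $d$ and $m$ fixed. Correlated inputs and positive labels ensure that alignment produces a single group of width $\sigma$. For isotropic inputs, alignment itself takes place among the data hyperplanes, and the theorem does not apply. That case, later saddles, and finite step sizes remain open.

# Appendix

We discard dead neurons and assume $\varepsilon\le1/2$. Constants $c,C$ may depend on the distribution, on $w^\circ$ and on $\varepsilon$, but not on $n$, $\sigma$ or the solution. Throughout, $n$ is large and
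$$\ell=\log n,\quad V(t)=e^{-\lambda_st},\quad U=\ell^3/n,\quad \eta=\ell^{-10},\quad \delta_*=n^{-\alpha_*-2}.$$
Define $T_0<T_1$ by $V(T_0)=\ell^{40}/n$ and $V(T_1)=\ell^{30}/n$. For a tuple $e=(e_i)$, write $|e|=\max_i|e_i|$. Statements about derivatives refer to times at which the differential equation holds.

## A Preliminaries

### A.1 Proof of Lemma 3.1

If the kink of $b$ meets a fixed bounded neighborhood of $\operatorname{supp}p$, then $|b_z|\ge c|b|$. Differentiating an integral over a moving half-space gives $Dg=H$ and $Dq=\Sigma$. Both are locally Lipschitz because $fp$ is Lipschitz with compact support. Part 2 follows from $x\cdot\Sigma(b)b=P_{x'}[\rho(b\cdot x')\,x\cdot x']$.

For part 3, write $\mathcal L=\frac12Py^2-\sum_i\pi_iG(b_i)+\frac12PN^2$, where $G(b)=P[y\rho(b\cdot x)]$ has gradient $g$. The functions $N$ and $\rho(\bar b\cdot x)$ agree outside a slab of mass $O(\delta)$, on which both are $O(\delta)$. Replacing $PN^2$ by $P\rho(\bar b\cdot x)^2$ therefore costs $O(\delta^3)$. Taylor expansion gives (2). ∎

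Apply part 2 to a point $x\in\mathcal X$ on the kink of $\beta_*$. It shows that $\Sigma_*\beta_*$ is not parallel to $\beta_*$, and that $\beta_*\cdot Ax=2|\beta_*|\,x\cdot\Sigma_*\beta_*>0$. Since $Av=\lambda_sv$, we obtain
$$v\text{ is not parallel to }\beta_*,\qquad \beta_*^\perp\text{ is not invariant under }A.\tag{4}$$

### A.2 Concentration

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Section 5). For a class of sets of fixed VC dimension, with probability at least $1-n^{-3d}$, every member $E$ satisfies $|P_nE-PE|\le C(\sqrt{\ell PE/n}+\ell/n)$. Integrating over level sets gives the same bound for $|(P_n-P)(\psi1_E)|$. Here $\psi$ is any monomial of degree at most two in $(x,y)$, and $E$ is any intersection of at most two half-spaces and a ball.

Call this event $\mathcal C$. On $\mathcal C$, $\mathcal L_n-\mathcal L=o(1)$ uniformly on bounded parameter sets. Also, for all gates and uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$,
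$$|g_n-g|+|F_n-F|+\|\Sigma_n-\Sigma\|+\operatorname{Lip}(q_n-q)\le C\sqrt{\ell/n},\tag{5}$$
$$P_n(|b\cdot x|\le u)\le C(u+\ell/n),\tag{6}$$
$$|(g_n-g)(b)-(g_n-g)(\tilde b)|\le C\big(\sqrt{\ell|b-\tilde b|/n}+\ell/n\big).\tag{7}$$
The last bound holds for $F_n-F$ as well. In particular,
$$|F_n(b)-F_n(\tilde b)|\le C(|b-\tilde b|+\ell/n).\tag{8}$$

### A.3 The Linearized Population Flow

Set the time origin by $\beta(0)=r_0\Gamma(r_0)$, where the small constant $r_0$ is chosen in Appendix B. Linearizing the population version of (1) at $b_i=\beta(t)$ gives
$$\dot e_i=K(t)e_i-M(\beta)\Sigma(\beta)\bar e,\qquad K(t)e=(DM(\beta)e)F(\beta)+M(\beta)H(\beta)e.\tag{9}$$
Let $\mathcal P(t,s)$ be its propagator. The mean and the differences decouple. Their coefficient matrices converge exponentially to $-A$ and $|\beta_*|H_*$, respectively.

We use a standard consequence of variation of constants. Suppose a coefficient matrix is an integrable perturbation of a matrix that is symmetric for some inner product and has top eigenvalue $\lambda$. Then the propagator is $O(e^{\lambda(t-s)})$. Also, $e^{-\lambda t}e(t)$ converges to a vector in the top eigenspace, and this limit is a nonzero linear function of $e(0)$. Hence
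$$\|\mathcal P(t,s)\|\le Ce^{\lambda_u(t-s)},\qquad \|\mathcal P(t,s)\|\le Ce^{-\lambda_s(t-s)}\ \text{ if }m=1.\tag{10}$$
For the equation $\dot e=K(t)e$, denote the limit map by $\mathcal Re(0)=\lim e^{-\lambda_ut}e(t)$. It is nonzero. By homogeneity $\beta(t)$ solves this equation, so $\mathcal R\beta(0)=0$.

### A.4 The Reference Trajectory

The unstable manifold of (3) depends smoothly on $(\mu,\Sigma_0)$. Let $\Gamma_n$ be the graph obtained from their empirical values $(\mu_n,\Sigma_{0,n})$. Let $b(t)$ solve
$$\dot b=M(b)F_n(b),\qquad b(0)=r_0\Gamma_n(r_0).$$
The solution set is nonempty and compact, with closed graph as a function of the sample, so we may choose $b$ measurably. This curve does not depend on $\sigma$.

**Lemma A.1.** *On $\mathcal C$, $\sup_{t\ge0}|b-\beta|\le C\sqrt{\ell/n}$. There is a point $\hat b$ within $C\sqrt{\ell/n}$ of $\beta_*$ at which $F_n=0$ for some gates. For every $\theta>0$ there is $t_\theta$ such that*
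$$|b-\hat b-Vv|+|\dot b+\lambda_sVv|\le\theta V\quad\text{on }[t_\theta,T_1].\tag{11}$$
*In particular, $|\dot b|\le CV$ on $[0,T_1]$.*

*Proof.* The difference $b-\beta$ solves (9) for $m=1$ with error $O(|b-\beta|^2+\sqrt{\ell/n})$. The first claim follows from (10) by a continuity argument.

Take $\hat b$ to minimize the empirical one-neuron loss on a small closed ball around $\beta_*$. It is interior by uniform convergence, so $F_n(\hat b)=0$ for some gates. Its location follows from (5).

By (7), $e=b-\hat b$ satisfies $\dot e=-Ae+E$ with
$$|E|\le C\big(|e|^2+|e|\sqrt{\ell/n}+\sqrt{\ell|e|/n}+\ell/n\big).$$
As long as $|e|\le2|v|V$ on $[t_\theta,T_1]$, the integral of $|E|/V$ is at most $CV(t_\theta)+o(1)$. The semigroup generated by $\lambda_s-A$ is bounded and fixes $v$. Thus $e/V$ starts and stays as close to $v$ as desired when $t_\theta$ is large. Substituting in the equation gives the bound on $\dot b$. ∎

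## B The Alignment Phase

**Lemma B.1.** *For almost every $w^\circ$, one can choose $r_0$ so that the following holds on $\mathcal C$ for all small $\sigma$. Every solution reaches $\sum_i|\beta_i|=r_0$. Reset this time to $0$ and put $\pi_i=|\beta_i(0)|/r_0$. Then*
$$\pi_i\ge c,\qquad |b_i(0)-b(0)|\le C\sigma,\qquad |\mathcal R(b_1(0)-b_2(0))|\ge c\sigma .$$

*Proof.* First consider $\dot w=|w|g(w)$ with $w$ living. The norm is nondecreasing. For every $x\in\mathcal X$, the quantity $w\cdot x$ increases at rate at least $c|w|P(w\cdot x'>0)$. So $w$ becomes active on all of $\mathcal X$ in finite time.

From then on its direction obeys $\dot u=\mu-(u\cdot\mu)u$, and
$$\psi=e^{|\mu|t}\,\frac{u-(u\cdot\hat\mu)\hat\mu}{1+u\cdot\hat\mu}\in\mu^\perp$$
is constant. The map from the initial direction to $\psi$ is a local $C^1$ diffeomorphism. All directions converge to $\hat\mu$. If $\psi_1\neq\psi_2$, the unit vector $\nu$ along $u_1-u_2$ converges to the unit vector $\nu_\infty$ along $\psi_1-\psi_2$.

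Choose a fixed time at which all these convergences hold within $r_0$. Up to that time, $w_i/\sigma$ solves the equation above with error $O(\sigma^2+\sqrt{\ell/n})$. For the true solution they therefore hold within $2r_0$, with $|w_i|\asymp\sigma$ and $|u_1-u_2|\asymp1$.

Now all neurons are fully active. Put $r=\sum_i|\beta_i|$ and $E=\mu_n-\Sigma_{0,n}\sum_i\beta_i$. Then
$$\dot u_i=E-(u_i\cdot E)u_i,\qquad \tfrac d{dt}\log|\beta_i|=2u_i\cdot E .$$
Let $a=\max_i|u_i-\Gamma_n(r)|$. Subtracting the invariance equation of $\Gamma_n$ gives
$$\dot a\le-\big(|\mu_n|-C(r+a)\big)a,\qquad \dot r/r=2|\mu_n|+O(r+a).$$
Hence $r$ reaches $r_0$, and until then $\int(r+a)\,dt\le C_1r_0$, with $C_1$ independent of $r_0$. It follows that $a\sqrt r\le C\sigma$, and that the ratios $|\beta_i|/|\beta_j|$ change by bounded factors. This proves the first two claims.

Direct differentiation shows that $|w_1||w_2||u_1-u_2|^2$ is constant in this phase. So $|u_1-u_2|\asymp\sigma$ when $r=r_0$. Also, $|\dot\nu|\le|\nu\cdot E|\le C(r+a)$, because $\nu\perp u_1+u_2$. Thus $\nu=\nu_\infty+O(r_0)$ at the end, with a constant independent of $r_0$.

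It remains to choose $r_0$. For each value, take a unit vector $k(r_0)$ orthogonal to $\ker\mathcal R$. It is orthogonal to $\Gamma(r_0)$, so along some sequence $r_0\to0$ it converges to a unit vector $k_0\in\mu^\perp$. For almost every $w^\circ$ we have $k_0\cdot(\psi_1-\psi_2)\ne0$. For small $r_0$ in the sequence, $|k(r_0)\cdot\nu|$ is then bounded below. Since $b_1(0)-b_2(0)=r_0(u_1-u_2)$, the third claim follows. ∎

## C Linearization Below the Spacing of the Data

We first measure the time spent moving almost parallel to a nearby hyperplane:
$$S(t,u)=\frac1n\sum_k\big|\{s\in[0,t]:\ |b(s)\cdot x_k|\le u,\ |\dot b(s)\cdot x_k|\le\eta V(s)\}\big| .$$
A sample is *regular up to* $t\le T_1$ if it lies in $\mathcal C$ and $S(t,u)\le u/\ell$ for every dyadic $u\in[\delta_*,n^{-1/2}]$.

### C.1 Comparing Scales

**Lemma C.1.** *Let the sample be regular up to $t$, and let $I\subset[0,t]$ be an interval of length at most one. Fix $C_1$. For intervals $J_k\subset[-C_1,C_1]$, possibly degenerate, put*
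$$O_k(\delta)=\delta^{-1}|\{s\in I:b(s)\cdot x_k\in\delta J_k\}| .$$
*Then, for $\delta_*\le\delta\le U$,*
$$\frac1n\sum_k|O_k(\delta)-O_k(U)|\le C/\ell .\tag{12}$$
*Moreover, $O_k(\delta)/n\le C/\ell$ for each $k$ and every $\delta\ge\delta_*$.*

*Proof.* A *visit* is a connected component of $\{s\in I:|b(s)\cdot x_k|\le C_1U\}$. Call it *fast* if it contains a time at which $\mathsf s:=|\dot b\cdot x_k|>\eta V$. By regularity, the other visits contribute $O(1/\ell)$ to all the quantities in question.

By (8), $|\dot b(s)-\dot b(s')|\le C(V|s-s'|+\ell/n)$ on $I$. Around a fast time, $\dot b\cdot x_k$ therefore stays within a factor two of its value for a duration $c\eta$. So a fast visit lasts at most $CU/(\eta V)$, and throughout it the normal speed is $\mathsf s(1+O(\ell^{-7}))$.

A fast visit containing no endpoint of $I$ traverses all of $[-C_1U,C_1U]$. It contributes $|J_k|\mathsf s^{-1}(1+O(\ell^{-7}))$ to both $O_k(\delta)$ and $O_k(U)$. Here $\mathsf s^{-1}$ is at most $C/U$ times the duration of the visit. By (6), the durations of all visits sum to at most $CnU$. These visits thus contribute $O(\ell^{-7})$ to (12).

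At most $CnU$ visits contain an endpoint of $I$. Each fast one contributes at most $C/(\eta V)$ to $O_k$, for a total of $CU/(\eta V)\le C\ell^{-17}$ in (12).

Finally, one index $k$ has at most $C/\eta$ fast visits. They contribute at most $C/(n\eta^2V)\le C\ell^{-10}$ to $O_k(\delta)/n$. For $\delta\ge U$ the last claim is immediate. ∎

### C.2 The Linearization

**Lemma C.2.** *There is $\delta_0>0$ such that the following holds on $\mathcal C$. Let $(b_i)$ solve (1), with forcing terms $\phi_i$ added, on an interval $I=[s,t]$ of length at most one. Put $e_i=b_i-b$, and suppose that $|e(s)|+\int_I|\phi|\le\delta\le\delta_0$. Assume either that $\delta\ge U$, or that $\delta\ge\delta_*$ and the sample is regular up to $t$. Then $\sup_I|e|\le C\delta$ and*
$$e(t)=\mathcal P(t,s)e(s)+\int_I\mathcal P(t,\tau)\phi(\tau)\,d\tau+O\big(\delta(\delta+\ell^{-1/2})\big).\tag{13}$$

*Proof.* It suffices to prove (13) under the assumption $\sup_I|e|\le C\delta$. For small $\delta_0$, a continuity argument then removes the assumption.

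If $\rho(b_j\cdot x)(1-\chi_{b_i}(x))\ne0$, then $0<b_j\cdot x\le C\delta$. By (5), (6) and Lemma A.1,
$$\dot e_i=(DM(\beta)e_i)F(\beta)-M(\beta)\Sigma(\beta)\bar e+M(b_i)\big(g_n(b_i)-g_n(b)\big)+\phi_i+O\big(\delta(\delta+\sqrt{\ell/n})\big).$$
Lemma C.1 and (6) give $\int_I|g_n(b_i)-g_n(b)|\le C\delta$. In particular, $e_i$ has total variation $O(\delta)$.

Divide $I$ into $O(\ell^{1/2})$ intervals $J$ of length at most $\ell^{-1/2}$. Let $e^\circ$ be the value of $e_i$ at the start of $J$, let $o_J$ be its oscillation on $J$, and put $\Lambda=\max(1,U/\delta)$.

The gates of $b+e_i$ and $b+e^\circ$ differ only where $|(b+e^\circ)\cdot x_k|\le Co_J$. Enlarge this slab by the factor $\Lambda$, using (12) if $\Lambda>1$, and apply (6). This gives
$$\int_J|g_n(b+e_i)-g_n(b+e^\circ)|\le C|J|o_J+C\delta/\ell .$$

Next take $J_k$ to be the interval between $0$ and $-e^\circ\cdot x_k/\delta$. Its endpoints are handled by the degenerate case of Lemma C.1 and by (6). Then (12) and (7) give
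$$\begin{aligned}\int_J\big(g_n(b+e^\circ)-g_n(b)\big)&=\Lambda^{-1}\int_J\big(g_n(b+\Lambda e^\circ)-g_n(b)\big)+O(\delta/\ell)\\&=\int_JH(\beta)e^\circ+O(\delta/\ell+|J|\delta^2).\end{aligned}$$

On $J$, both $M(b_i)$ and $M(\beta)$ are within $O(\delta+\ell^{-1/2})$ of one constant matrix. Sum over $J$ and use $\sum_Jo_J\le C\delta$. We find that $e$ satisfies the integral form of (9), with forcing $\phi$, up to an error $O(\delta(\delta+\ell^{-1/2}))$. Grönwall's inequality gives (13). ∎

While $|e|\le\ell^{-1/2}$, iterating (13) over $O(\ell)$ unit intervals loses only a factor $e^{O(\sqrt\ell)}=n^{o(1)}$ in the bounds (10).

### C.3 Regularity Has High Probability

The next two lemmas adapt the leave-one-out method (see Ma et al., 2020). Deleting a sample would disturb the trajectory on the scale of a whole cell, so we move the sample instead.

**Lemma C.3.** *Suppose two samples are regular up to $t$ and have the same noise values. Suppose their inputs differ in at most $d$ places, each by at most $\Delta$. Then their reference trajectories satisfy*
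$$\sup_{[0,t]}|\tilde b-b|\le C\ell^{-1/2}\big(\min(\Delta,U)+\delta_*\big).$$

*Proof.* Let $D$ be this supremum. Lemma A.1 gives $D\le C\sqrt{\ell/n}$, and the initial difference is $O(\Delta/n)$. The curve $\tilde b$ solves the equation of the first sample with a forcing term bounded by
$$\frac Cn\Big(\Delta+\sum_{k\text{ changed}}1\{|\tilde b\cdot x_k|\le C\Delta\}\Big).$$
Put $\delta=C(\min(\Delta,U)+D+\delta_*)$. The forcing has integral $O(\delta/\ell)$ on each unit interval. This follows from the last claim of Lemma C.1 if $\Delta\le U$, and from $1/n\le U/\ell$ otherwise. Summing (13) with the decay in (10) gives $D\le C\ell^{-1/2}\delta$. Absorb the term containing $D$. ∎

**Lemma C.4.** *With probability tending to one, the sample is regular up to $T_1$.*

*Proof.* Fix $k$, $t\le T_1$ and $u\in[\delta_*,n^{-1/2}]$. Condition on all variables except $z_k$. Let $Z$ be the set of values of $z_k$ for which the sample is regular up to $t$ and
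$$|b(t)\cdot x_k|\le u,\qquad|\dot b(t)\cdot x_k|\le\eta V(t).$$
If $Z$ is nonempty, let $b^\circ,\dot b^\circ$ be the position and velocity at time $t$ for one of its elements.

Suppose two points of $Z$ lie at distance $\Delta$ on a line parallel to $b_z^\circ$. Lemma C.3 gives $2u\ge c\Delta-C\ell^{-1/2}(\Delta+\delta_*)$, so $\Delta\le Cu$. Hence $\operatorname{vol}Z\le Cu$.

We can improve this at most times. By Lemma C.3 and (8), all points of $Z$ satisfy $|b^\circ\cdot x|\le\eta$ and $|\dot b^\circ\cdot x|\le2\eta V$. Let $\dot b^\circ_\perp$ be the component of $\dot b^\circ$ orthogonal to $b^\circ$, and suppose $|\dot b^\circ_\perp|\ge\sqrt\eta\,V$. Then these points $x$ lie within $C\sqrt\eta$ of a linear subspace of codimension two. By considering the cone over it, we see that the $\sqrt\eta$-neighborhood of $Z$ has volume $O(\eta)$. The projection of $Z$ along $b_z^\circ$ therefore has measure $O(\sqrt\eta)$, and
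$$\operatorname{vol}Z\le Cu\sqrt\eta .$$
For $d=2$, the same argument shows that this case cannot occur with $Z$ nonempty.

The remaining times lie in a deterministic set of measure $O(\sqrt\eta)$. Indeed, (4) and (11) exclude all times beyond a fixed $t_\theta$. Before that, Lemma A.1 reduces the claim to the following: zeros of the tangential component of $F(\beta(t))$ are simple whenever the kink of $\beta(t)$ meets $\mathcal X$. At such a zero, $\dot\beta=a\beta$ with $a\ne0$. The derivative of the tangential component is the projection of $-a\Sigma(\beta)\beta$ onto $\beta^\perp$, which is nonzero by Lemma 3.1(2).

On $\mathcal C$, let $\tau\le T_1$ be the last time up to which the sample is regular. Integrating the bounds above gives
$$\mathbb E[S(\tau,u)1_{\mathcal C}]\le C\ell u\sqrt\eta .$$
If $\tau<T_1$, continuity forces $S(\tau,u)=u/\ell$ for one of $O(\ell)$ dyadic values of $u$. By Markov's inequality, this has probability at most $C\ell^3\sqrt\eta=C\ell^{-2}$. ∎

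## D The Last Hyperplanes

Call a sample *trapping* if every solution of (1) with
$$|M_*^{-1/2}(b_i(T_1)-b(T_1))|\le n^{-1-\varepsilon/2}\quad\text{for all }i$$
stays within $C\sqrt{\ell/n}$ of $\beta_*$ after $T_1$ and converges to a local minimum, at which the $b_i$ lie in one open cell and differ by at most $1/(n\ell)$. The non-trapping samples form an analytic set, so this event is measurable. We prove that its probability tends to one.

### D.1 A Local Model

Put
$$\omega=(\log\ell)^2,\qquad \kappa_0=e^{-\omega},\qquad \kappa=e^{-\sqrt\ell},\qquad T=(\log\ell)^8 .$$
Consider grid points $\gamma\in n^{-1}\mathbb Z^d$ within $C\sqrt{\ell/n}$ of $\beta_*$. Call $\gamma$ *central* if $|F_n(\gamma)|\le\ell^2/n$. On $\mathcal C$, the grid point nearest to $\hat b$ is central. Call sample $k$ *near* if $|\gamma\cdot x_k|\le\ell^{32}/n$, and *far* otherwise. The probability of being near is of order $\ell^{32}/n$, and on $\mathcal C$ at most $\ell^{33}$ samples are near.

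Use coordinates $\zeta=nM_*^{-1/2}(b-\gamma)$, and let $\mathbb D=\{|\zeta|\le\ell^{31}\}$. Define
$$B=M_*^{1/2}\Sigma_*M_*^{1/2},\quad a_k=y_kM_*^{1/2}x_k,\quad a_0=M_*^{1/2}\sum_{k\text{ far}}(y_k-\gamma\cdot x_k)\chi_\gamma(x_k)x_k,$$
$$\Psi(\zeta)=a_0\cdot\zeta-\tfrac12\zeta\cdot B\zeta+\sum_{k\text{ near}}\rho(a_k\cdot\zeta+ny_k\gamma\cdot x_k).$$
The matrix $B$ is positive definite, and $c\le|a_k|\le C$ for $k\ge1$. Let $X$ be the gradient of $\Psi$, with arbitrary gates. Call the hyperplanes of the near samples *walls*. The field $X$ is affine on each cell of their arrangement.

The hyperplanes of far samples miss $2\mathbb D$. By (5) and (6), on $\mathcal C$ and inside $2\mathbb D$, equation (1) becomes
$$\dot\zeta_i=X(\zeta_i)+B(\zeta_i-\bar\zeta)+O(n^{-1/3}).\tag{14}$$

**Lemma D.1.** *With probability tending to one, every central $\gamma$ has the following properties.*

1. *With $\tilde A=M_*^{1/2}(\Sigma_*-H_*)M_*^{1/2}\succeq\lambda_sI$, for all $\zeta,\zeta'\in\mathbb D$,*
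$$|X(\zeta)-X(\zeta')+\tilde A(\zeta-\zeta')|\le\tfrac12\lambda_s|\zeta-\zeta'|+C\omega .$$
2. *The distances from the origin to any two walls differ by at least $\kappa_0$.*
3. *For each cell, the zero of its affine field is at distance at least $\kappa_0$ from every wall.*

*Proof.* Fix $\gamma$. Generate each sample by tossing a coin that selects between an independent near copy and an independent far copy. Let $W_\gamma$ be the event that the sum of $(y-\gamma\cdot x)\chi_\gamma x$ over all $n$ far copies has norm at most $\ell^{34}$.

On $\mathcal C$, centrality implies $W_\gamma$. Conversely, on $\mathcal C$, $W_\gamma$ implies $|F_n(\gamma)|\le2\ell^{34}/n$, and hence $|\gamma-\hat b|\le C\ell^{34}/n$ by (7). Therefore
$$\sum_\gamma\mathbb P(W_\gamma)\le\ell^C .$$
Condition on far copies in $W_\gamma$. It suffices to bound by $\ell^Ce^{-c\omega}$ the probability that at most $\ell^{33}$ samples are near and one of the properties fails.

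For property 1, $X(\zeta)-X(\zeta')+B(\zeta-\zeta')$ is a sum of independent bounded vectors that does not involve the far copies. Its mean is $(M_*^{1/2}H_*M_*^{1/2}+o(1))(\zeta-\zeta')$ and its variance is $O(|\zeta-\zeta'|)$. Bernstein's inequality bounds its deviation by $C(\sqrt{\omega|\zeta-\zeta'|}+\omega)$, except with probability $e^{-c\omega}$. It also bounds by $C\omega$ the number of walls meeting a given unit ball. A union bound over a unit net of $\mathbb D$ proves property 1.

For properties 2 and 3, condition further on the coins and on everything except one near input $z_k$. Its density is at most $Cn$. The other walls have at most $\ell^C$ activation patterns, and each extends to $k$ in two ways. For a fixed pattern $\mathcal I$, the zero is $B^{-1}(a_0+\sum_{j\in\mathcal I}a_j)$. This point has norm at most $\ell^C$ and is $C$-Lipschitz in $z_k$.

As $z_k$ moves at unit speed parallel to $\gamma_z$, the signed distance from wall $k$ to this zero changes monotonically at rate at least $cn$. So does its signed distance to the origin. Each forbidden coincidence therefore has probability $O(\kappa_0)$, and there are at most $\ell^C$ of them. ∎

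Call a sample *good* if it is regular up to $T_1$ and satisfies the conclusion of Lemma D.1. In the next two subsections, fix a good sample and a central $\gamma$.

### D.2 Most Entry Points Are Stable

Since $|X(0)|\le C\ell^2$, property 1 shows that $X$ points strictly inward on the boundary of $\mathbb D$. Also $|X|\le\ell^C$ on $\mathbb D$.

Let $\mathcal S$ consist of the points of $\mathbb D$ of either of the following kinds:

- points within $\kappa^3$ of two walls;
- points within $\kappa^3$ of one wall, at which the affine field of some cell has a component of size at most $\kappa$ normal to that wall.

Start the model flow $\dot\zeta=X(\zeta)$ at distance more than $\kappa^3$ from all walls. Until it meets $\mathcal S$, it is unique and crosses walls transversally, one at a time. If it reaches wall $k$ with normal speed $\mathsf s$, it leaves with normal speed $\mathsf s+|a_k|$, whichever way it crosses. Define
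$$Q=\prod_{\text{crossings in }[0,T]}\big(1+|a_k|/\mathsf s\big).$$
Call such a starting point *stable* if its trajectory avoids $\mathcal S$ on $[0,T]$ and $Q\le e^{\sqrt\ell}$.

**Lemma D.2.** *The points of $\mathbb D$ that are not stable have volume at most $\ell^Ce^{CT}\kappa$. A trajectory that avoids $\mathcal S$ on $[0,T]$ ends within $\kappa_0^2$ of the zero of the affine field of its cell, and this zero lies in the cell.*

*Proof.* We start with the second claim. A maximizer $\zeta^\circ$ of $\Psi$ on $\mathbb D$ is interior, so $X(\zeta^\circ)=0$ for some gates. By property 1, $|\zeta(t)-\zeta^\circ|\le C\omega$ for $t\ge C\log\ell$. The remaining increase of $\Psi$ is then at most $C\omega^2$.

After a crossing the speed is at least $c$. Crossings only increase the speed, and between them it decays at most exponentially. So $\Psi$ increases by at least $c$ in the unit of time following any crossing. After time $C\log\ell$, at most $C\omega^2$ intervals $[j,j+1]$ can therefore contain a crossing.

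It follows that $[0,T]$ contains a crossing-free interval of length $(\log\ell)^3$. At its end, the distance to the zero of the current affine field is at most $\ell^Ce^{-c(\log\ell)^3}\le\kappa_0^2$. By property 3, this zero lies in the cell. The distance keeps decreasing, so no further crossing occurs.

For the first claim we use a volume argument of the kind found in Aizenman (1978). The $\kappa^3$-neighborhood of $\mathcal S$ has volume at most $\ell^C\kappa^4$, for the following reasons.

- By property 2, two walls that pass within $2\kappa^3$ of one point of $\mathbb D$ make an angle at least $\ell^{-C}\kappa_0$. Such a pair contributes at most $\ell^C\kappa^6/\kappa_0$.
- A unit normal $\nu$ of a wall satisfies $\beta_*\cdot\nu=o(1)$, while $|\beta_*\cdot B\nu|\ge c$ by Lemma 3.1(2). For each wall and cell, the points of the second kind lie in two uniformly transversal slabs of widths $O(\kappa^3)$ and $O(\kappa)$.

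The field $X+B\zeta$ is monotone, so any two trajectories satisfy
$$|\zeta(0)-\zeta'(0)|\le e^{Ct}|\zeta(t)-\zeta'(t)| .\tag{15}$$
A trajectory that hits $\mathcal S$ lies in its $\kappa^3$-neighborhood at one of $T\ell^C\kappa^{-3}$ equally spaced times. By (15), the corresponding starting points have volume at most $\ell^Ce^{CT}\kappa$. Those within $\kappa^3$ of a wall have volume at most $\ell^C\kappa^3$.

On the remaining open set, the time-$T$ map is smooth and, by (15), injective. A transversal crossing multiplies its derivative by the jump matrix $I+(|a_k|/\mathsf s)\nu\nu^\top$ (Filippov, 1988). Its Jacobian is thus $e^{-T\operatorname{tr}B}Q$. Change of variables gives $\int Q\le e^{CT}\operatorname{vol}\mathbb D$, and Markov's inequality finishes the proof. ∎

### D.3 Stable Points Trap the Whole Group

Call a sample in $\mathcal C$ *compatible* with the fixed model if it has the same near samples and its vector $a_0$ differs by at most $n^{-1/3}$. Equation (14) then holds for it with the same field $X$.

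**Lemma D.3.** *Suppose that, for a compatible sample, $b(T_1)$ lies within $n^{-\varepsilon/2}$ of a stable point in the coordinates $\zeta$. Then that sample is trapping.*

*Proof.* Measure time from $T_1$. Let $\zeta(t)$ be the model trajectory from the stable point, and put
$$D(t)=n^{-1/3}+\sup_{s\le t}\max_i|\zeta_i(s)-\zeta(s)| .$$
We argue while $D\le\kappa^4$. When $\zeta$ is more than $\kappa^3$ from all walls, all gates agree and $\dot D\le CD$.

Consider a passage of $\zeta$ through the $\kappa^3$-strip around wall $k$, with incoming speed $\mathsf s\ge\kappa$. It lasts at most $2\kappa^2$, so apart from the jump the velocity changes by $o(\kappa)$. Hence $\zeta$ and all the $\zeta_i$ move across the wall with normal speed at least $\mathsf s/2$, and the passage lasts at most $4\kappa^3/\mathsf s$.

The gates of $\zeta_i$ and $\zeta$ differ for a time at most $2/\mathsf s$ times their distance at the moment the first of them reaches the wall. Therefore
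$$D_{\rm end}\le\big(1+2|a_k|/\mathsf s\big)\big(D_{\rm start}+C\kappa^3D_{\rm end}/\mathsf s\big).$$
Since $\kappa\le\mathsf s\le\ell^C$, this gives $D_{\rm end}\le(1+|a_k|/\mathsf s)^3D_{\rm start}$. The same bound holds at intermediate times. Altogether,
$$D(T)\le3e^{CT}Q^3n^{-\varepsilon/2}\ll\kappa^4,$$
which justifies the working assumption.

Return to the original coordinates. At time $T$, all the $b_i$ lie within $C\kappa_0^2/n$ of a point whose distance to every data hyperplane is at least $c\kappa_0/n$. While they remain in this cell, with common gates $\chi$,
$$\dot b_i=M(b_i)E,\qquad E=P_n[(y-\bar b\cdot x)\chi x],\qquad \dot E=-\Sigma_n\Big(\sum_i\pi_iM(b_i)\Big)E .$$
Here $\Sigma_n\succeq cI$ is constant, and initially $|E|\le C\kappa_0^2/n$. The quantity $E\cdot\Sigma_n^{-1}E$ decays exponentially. Each $b_i$ therefore travels a further distance of at most $C\kappa_0^2/n$, stays in the cell, and converges.

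Near the limit, the loss is a convex quadratic function of $\sum_ih_iw_i$, with gradient $-E$. Since $E$ vanishes at the limit, it is a local minimum. ∎

### D.4 Randomizing the Entry Point

The entry point $b(T_1)$ and the model depend on the same sample, so the volume bound does not yet give a probability bound.

**Lemma D.4.** *With probability tending to one, the sample is trapping.*

*Proof.* **Step 1: special samples.** By (4), the points $x$ on the kink of $\beta_*$ with $p(z)>0$ and $v\cdot x\ne0$ span $\beta_*^\perp$. The matrix $M_*$ acts as a scalar on this subspace, which is not invariant under $A$. So we can choose such points $x^1,\dots,x^d$ and times $t_1,\dots,t_d\in(0,1)$ for which the vectors $e^{At_j}M_*x^j$ form a basis.

Fix a small $\theta>0$. Call a tuple of distinct indices $(k_1,\dots,k_d)$ *special* if, for each $j$,
$$|x_{k_j}-x^j|\le\theta,\qquad |b(T_0+t_j)\cdot x_{k_j}|\le\theta V(T_0).$$
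These conditions define intersections of a ball and a slab with mass at least $c\ell^{40}/n$. Every sample in $\mathcal C$ therefore has a special tuple.

Fix a tuple of indices. Let $s_j$ be the coordinate of $z_{k_j}$ in the direction of $(\beta_*)_z$, and fix all other variables. Let $Z\subset\mathbb R^d$ be the set of $s$ for which the sample is good but not trapping, and the tuple is special. We bound $\operatorname{vol}Z$.

**Step 2: the entry point determines $s$.** Take $s,\tilde s\in Z$, and put $\Delta=|\tilde s-s|$ and $e=\tilde b-b$. Lemma C.3 gives $|e|\le U$ on $[0,T_1]$. Since the tuple is special for both samples, $\Delta\le C\theta V(T_0)$. We claim that
$$|e(T_1)|\ge\ell^{-C}\Delta\qquad\text{if }\Delta\ge n^{-2}.\tag{16}$$

By (11), on $[t_\theta,T_1]$,
$$b(t)\cdot x_{k_j}=\big(V(t)-V(T_0+t_j)\big)\,v\cdot x^j+O\big(\theta(V(t)+V(T_0))\big).\tag{17}$$
The same holds with $\tilde b$, with $\tilde x_{k_j}$, or with both. All these functions have the same nonzero sign unless $|t-T_0-t_j|\le C\theta$.

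Regard $\tilde b$ as a forced solution for the first sample. After $t_\theta$ and outside these $d$ windows, the forcing is $O(\Delta/n)$. Lemma C.3 gives $|e(t_\theta)|\le\Delta$. Then (10) and (13) give $|e(T_0)|\le\Delta n^{-1/2}$.

In window $j$, both $\tilde b\cdot x_{k_j}$ and $\tilde b\cdot\tilde x_{k_j}$ have derivative $-\lambda_sV(T_0+t_j)(v\cdot x^j)(1+O(\theta))$. Their difference is $(\tilde s_j-s_j)|(\beta_*)_z|(1+o(1))$. Integrating between their two zeros, the total forcing in this window is
$$c_j\,\frac{\tilde s_j-s_j}{nV(T_0)}\,\big(M_*x^j+O(\theta)\big)+O(\Delta/n),\qquad c\le c_j\le C,$$
with constants independent of $\theta$. Lemma C.2 now yields
$$e(T_0+1)=\ell^{-40}\sum_jc_j(\tilde s_j-s_j)\,e^{-A(1-t_j)}M_*x^j+O(\theta\ell^{-40}\Delta).$$
For small $\theta$, this has norm at least $c\ell^{-40}\Delta$. By (13), the norm shrinks by at most a constant factor per unit of time afterwards. Since $T_1-T_0=O(\log\ell)$, (16) follows.

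**Step 3: counting.** Suppose $Z$ is nonempty, and build the model from one of its elements. By (17) at time $T_1$, the special samples are far and have the same gates for all $s\in Z$. So every sample in $Z$ is compatible with this one model. All their entry points lie in $\frac12\mathbb D$.

Put $r=n^{-\varepsilon/2}$. By Lemma D.3, the ball of radius $r$ around each entry point contains no stable point. By Lemma D.2, the entry points can be covered by $\ell^Ce^{CT}\kappa\,r^{-d}$ balls of radius $2r$. By (16), the preimage in $Z$ of each ball has diameter at most $\ell^Cr/n$. Hence
$$\operatorname{vol}Z\le n^{-d}\ell^Ce^{CT}\kappa .$$
Integrate over the other variables, using that $p$ is bounded with compact support, and sum over at most $n^d$ tuples. The probability of being good but not trapping is at most $\ell^Ce^{CT}\kappa\to0$. Lemmas C.4 and D.1 complete the proof. ∎

## E Proof of Theorem 4.1

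Work on the event that the sample is regular up to $T_1$ and trapping. Use the time origin and weights of Lemma B.1, and put $e_i=b_i-b$.

### E.1 Proof of Trapping

We have $|e(0)|\le C\sigma$. Iterating Lemma C.2 and using (10), we obtain for $t\le T_1$
$$|e(t)|\le n^{o(1)}e^{\lambda_uT_1}(\sigma+\delta_*)\le n^{-1-\varepsilon+o(1)}.$$
Since the sample is trapping, the solution converges to a local minimum of the stated form, with training loss $\mathcal L_*+o(1)$. The training loss is nonincreasing and the parameters stay bounded. Uniform convergence then gives $\inf_t\mathcal L=\mathcal L_*+o(1)$. ∎

### E.2 Proof of Escape

Use the norm $\|e\|^2=\bar e\cdot M_*^{-1}\bar e+\sum_i\pi_i|e_i-\bar e|^2$, in which the limiting operator of (9) is symmetric. Let $\Pi$ be the orthogonal projection onto its top eigenspace. This space consists of the tuples with $\bar e=0$ and each $e_i$ in the top eigenspace of $H_*$.

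Fix a small $\theta>0$. By Lemmas B.1 and C.2, at a sufficiently large fixed time $t_0$, and for small $\sigma_0$,
$$\|\Pi e\|\ge c\sigma,\qquad \|(I-\Pi)e\|\le\theta\|\Pi e\| .\tag{18}$$

Choose a small constant $\delta_1$, and decrease $\sigma_0$ so that $\|e(t_0)\|<\delta_1$. While $\|e\|\le\delta_1$ and Lemma C.2 applies, each further unit of time acts as the exponential of the limiting operator. The relative error is $O(V(t_0)+\delta_1+\ell^{-1/2})$. By the spectral gap, for large $t_0$ and small $\delta_1$ the second inequality in (18) is preserved, and $\|\Pi e\|$ grows by a factor at least $e^{\lambda_u-\theta}$.

Up to $T_1$, Lemma C.2 applies by regularity, since $c\sigma\ge\delta_*$. If $\|e\|$ has not reached $\delta_1$ by the last step before $T_1$, then for small $\theta$
$$\|e\|\ge c\sigma e^{(\lambda_u-\theta)T_1}\ge n^{-1+\varepsilon/2}\gg U .$$
From then on Lemma C.2 applies without regularity. So $\|e\|$ reaches the range $[\delta_1,C\delta_1]$ with (18) in force.

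This takes time at least $c\log(1/\sigma)-C$. For small $\sigma_0$ and large $n$, we thus have $|b-\beta_*|\le\theta\delta_1$ at that moment. Equation (2) gives
$$\mathcal L\le\mathcal L_*-c\delta_1^2+C\theta^2\delta_1^2+C\delta_1^3\le\mathcal L_*-\tfrac12c\delta_1^2 .$$
Uniform convergence and monotonicity of $\mathcal L_n$ finish the proof. ∎

## F Proof of Proposition 4.3

Let $u$ be the direction of a negative neuron, and put $\vartheta=\max_{\mathcal X}u\cdot x$. In the limiting alignment flow, $u$ descends $G(u)=P[y\rho(u\cdot x)]$ on the sphere. At a critical point with $G>0$, $u$ is a positive multiple of $g(u)$. It is then fully active and equals $\hat\mu$. So $G\to0$ unless $u=\hat\mu$. By enlarging the fixed time in Appendix B, we can make $\vartheta$ smaller than any prescribed positive constant.

Suppose $0\le\vartheta\le\sqrt{c_0/2}$, and that the residuals are positive on the samples with $u\cdot x_k\ge0$. With $J=P_n[(y-N)\chi_u]$, we have
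$$\dot\vartheta\le-\tfrac12c_0J,\qquad -\vartheta J\le\tfrac d{dt}\log|w|\le0,\qquad|\dot w|\le C|w|J .\tag{19}$$
All residuals are positive before time $0$, since $r_0$ is small. On a bounded time interval after $0$, (6) gives $\dot\vartheta\le C(\vartheta_++\ell/n)$, so $\vartheta$ stays small and $|w|=O(\sigma)$. Afterwards, the positive neurons are close to $\beta_*$ for as long as Appendix E follows them. Samples with $u\cdot x_k\ge0$ lie within $C\vartheta$ of the boundary of the convex hull, so their residuals are positive by hypothesis, and (19) applies again.

Thus the negative neurons contribute $O(\sigma^2)$ to the output. Once $\vartheta<0$ the neuron is dead, so (19) also gives $\int J\le C$. Their contribution therefore has total variation $O(\sigma^2)$.

In Lemma B.1, this adds $O(\sigma^2)$ to $a$ and $O(\sigma^2\log(1/\sigma))$ to the change of $\nu$. The conserved quantity is unaffected. In Lemma C.2 it is a negligible forcing term, and in (14) it is absorbed by the error. At the end of Lemma D.3 it adds $O(\sigma^2)$ to $\int|E|$. All the estimates of Appendix E remain valid.

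In the trapping regime, (19) shows that each negative neuron converges to a nonzero vector with $w\cdot x_k\le0$ for all $k$. Let $N_\infty$ be the limiting network. Under a small perturbation, the negative neurons subtract a function $N_-\ge0$ supported on samples with positive residual. The positive neurons change the output orthogonally to the residual. By convexity of the square, the loss changes by at least $P_n[(y-N_\infty)N_-]\ge0$. So the limit is a local minimum.

For the last sentence of the proposition, we use a fact that is also needed in Appendix G:

> $(\dagger)$ The affine least-squares residual of a convex, non-affine function on an interval is positive at both endpoints.

Indeed, this residual is convex and changes sign at least twice. At one end of the support $\beta_*$ is inactive. On its active interval $\beta_*\cdot x$ is the affine fit of $f$, and $f$ is not affine there, since $f>0$ at the kink. So $(\dagger)$ covers the other end. ∎

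## G The Univariate Case

### G.1 Proof of Proposition 3.3

After a reflection, $P[zf]>0$. Write $\beta=ru$, with $u=(\sin\varphi,\cos\varphi)$ and $u^\perp=(\cos\varphi,-\sin\varphi)$. Put $F_1=u\cdot F$, $F_2=u^\perp\cdot F$ and $s=-u^\perp\cdot\Sigma u$. Then $\dot r=2rF_1$, $\dot\varphi=F_2$, and
$$\begin{aligned}\dot F_1&=F_2^2-2r(u\cdot\Sigma u)F_1+rsF_2,\\ \dot F_2&=-F_1F_2+2rsF_1+r\big(u^\perp\cdot(H-\Sigma)u^\perp\big)F_2 .\end{aligned}$$

We have $s>0$ for every living direction with $0<\varphi<\pi$. If the kink meets the support, this is Lemma 3.1(2). Otherwise $\varphi<\pi/2$ and $s=(1-Pz^2)\sin\varphi\cos\varphi$.

As $t\to-\infty$, $F_1\to|\mu|$, and variation of constants in the second equation gives $F_2>0$. The positive quadrant is invariant, so $r$ and $\varphi$ increase. Sublevel sets of the one-neuron loss strictly below its value at zero are compact, because the active mass is bounded below on them. So $\beta(t)$ converges to a living zero $\beta_*$ of $F$. Its kink is interior, since otherwise it would be a nonnegative least-squares fit.

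The equations for $(F_1,F_2)$ are linear up to a coefficient error $O(|\beta-\beta_*|)$. The limiting matrix is similar to $-A$ and has positive off-diagonal entries. Let $\lambda$ be its top eigenvalue. Pairing $(F_1,F_2)$ with a positive left eigenvector gives a function $Y\asymp|F|$ with
$$\dot Y/Y=\lambda+O(|\beta-\beta_*|).$$
Since $Y\to0$, we have $\lambda\le0$, and invertibility gives $\lambda=-\lambda_s<0$. The error is then integrable. So $Y\asymp e^{-\lambda_st}$ and $v\ne0$.

For genericity, let $\mathsf b(t)$ be the coefficient vector of the affine fit of $f$ on $(t,z_+)$, and put $\Phi(t)=\mathsf b(t)\cdot(t,1)$. A neuron $b$ active on $(t,z_+)$, with kink at $t$, has $F(b)=\Sigma(b)(\mathsf b(t)-b)$. Zeros of $F$ therefore have $\Phi(t)=0$. Differentiating, we see that $DF$ is singular at such a zero exactly when $\Phi'(t)=0$. Shifting $f$ shifts the $C^1$ function $\Phi$ by the same constant, so Sard's theorem applies. Neurons active on $(z_-,t)$ are treated symmetrically.

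For $d>2$, start from a nondegenerate univariate example with feature $z_1$. Add independent, centered features with covariance $\varsigma^2I$, Lipschitz density and small support, on which the label does not depend. The trajectory stays in the original plane. The new eigenvalue of $A$ is $|\beta_*|\varsigma^2(\Sigma_*-H_*)_{dd}>0$, while the smallest in-plane eigenvalue is at most $2|\beta_*|Pz_1^2$.

Now shrink the scale of $z_1$. The possible limits $\beta_*$ correspond to finitely many simple zeros of $\Phi$, and their values of $(\Sigma_*-H_*)_{dd}$ do not change. For a small enough scale the in-plane eigenvalue is the smallest, so Assumption 3.2 holds. ∎

### G.2 Proof of Corollary 4.2

Here $\Phi=y_0+\Phi_0$. By $(\dagger)$, $\Phi_0<0$ on $[z_-,z_0)$, and $\Phi_0(t)=t-z_0$ for $t\ge z_0$. For small $y_0$, the function $\Phi$ has a unique zero, which is simple, and $\Phi(z_-)<0$. The proof of Proposition 3.3 gives Assumption 3.2.

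A best single neuron has loss at most $y_0^2/2$. It is therefore close to $\rho(z-z_0)$ in $L^2$, and must be $\beta_*$. Thus every single neuron has loss at least $\mathcal L_*$, and $0<\mathcal L_*\le y_0^2/2$.

**Step 1: a two-neuron population critical point with $\mathcal L<\mathcal L_*$ has zero loss.** Both neurons are living, and their active intervals differ, since otherwise $N$ would be a single neuron. The residual is orthogonal to affine functions on each active interval.

Suppose the intervals are nested. Then $N$ is the affine fit of $f$ on the inner interval, and also on the difference of the two intervals. On one of these pieces $f$ is affine, so the residual vanishes there. By continuity and $(\dagger)$, it vanishes on the other piece too. Since $f>0$, the two pieces cover the support, and $\mathcal L=0$.

Otherwise $N=c_1\rho(z-t_1)+c_2\rho(t_2-z)$, with interior kinks and $c_1,c_2>0$. If $t_2\le t_1$, then $f$ is affine on one active interval. It is fitted exactly there, which contradicts $f>0$ at the kink.

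If $t_1<t_2$, stationarity gives
$$P[(y-N)x;\,z<t_1]=P[(y-N)x;\,z>t_2].\tag{20}$$
Since $\|N-\rho(z-z_0)\|_{L^2}\le2y_0$, for small $y_0$ we have $c_1\ge1/2$ and $(z_0-t_1)_+=O(y_0^{2/3})$. On $z<t_1$ the residual is $y_0-c_2(t_2-z)$. So the left side of (20) has norm at least $c(y_0+c_2)$, where $c$ depends only on $p$.

On $z>t_1$, the residual equals the affine least-squares residual of $\rho(z_0-z)-c_2\rho(t_2-z)$. The first term has $L^1$ norm $O(y_0^{4/3})$ there, and so does its affine projection. The second has $L^2$ norm at most $2c_2(z_+-z_0)$. The right side of (20) is therefore at most $Cc_2(z_+-z_0)+o(y_0)$, with $C$ absolute. This is a contradiction for our choice of $z_0$ and $y_0$.

**Step 2: every population trajectory with $\mathcal L<\mathcal L_*$ has $\mathcal L\to0$.** Put $E_i=P[(y-N)\chi_{\beta_i}x]$. The neurons are nonnegative and bounded in $L^2$, so $\frac d{dt}|\beta_i|=2\beta_i\cdot E_i\le C$. Dissipation of the loss gives $\int\sum_i|\beta_i||E_i|^2<\infty$. Hence there are times tending to infinity along which $t\sum_i|\beta_i||E_i|^2\to0$, and so $|\beta_i||E_i|\to0$ for both $i$.

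Suppose $|\beta_i|\to\infty$ along a subsequence. Its active mass then tends to zero, and
$$P\rho(\beta_i\cdot x)^2\le P[y\rho(\beta_i\cdot x)]-\beta_i\cdot E_i\to0 .$$
The limiting loss would be at least $\mathcal L_*$. The same is true if $\beta_i\to0$. So a subsequence converges to a critical point, and Step 1 applies.

**Step 3: conclusion.** For $\alpha<\alpha_*$, Appendix E.2 brings the empirical flow into a fixed compact set on which both $\beta_i$ are nonzero and $\mathcal L\le\mathcal L_*-c$. By Step 2 and Dini's theorem, the loss tends to zero uniformly along population trajectories starting in this set. On every bounded time interval, the empirical flow follows these trajectories with error $o(1)$, by uniform convergence of the fields and Grönwall's inequality. This proves the first limit. The second is Theorem 4.1(a). ∎
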